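# Passivity and Payoff Monotonicity Beyond Stable Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strict output δ-passivity makes an evolutionary dynamic model converge in some games that are not stable, but it is incompatible with payoff monotonicity. We ask whether payoff monotonic δ-passive models must therefore give up such games, and show that they need not. For each number of strategies, we construct one smooth, memoryless, single-population model that is δ-passive and payoff monotonic. In every $C^2$ game, it locally stabilizes each Nash equilibrium at which the linearized replicator dynamics has no nonnegative real eigenvalue. This covers every rock–paper–scissors game. Convergence is global in all games that are $C^2$-close to a stable game with a regular equilibrium. The storage function oscillates, and no tame one can replace it: if a payoff monotonic model has an o-minimally definable storage function, then, outside a null set of locations, every interior equilibrium with positive definite payoff Jacobian is repelling.

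## I. Introduction

An evolutionary dynamic model (EDM) specifies how a large population redistributes itself among strategies in response to payoffs [2]. The model sees the current payoffs and population state, but not the game that generates the payoffs. A basic problem is to determine the games in which one such model finds a Nash equilibrium.

Hofbauer and Sandholm [3] proved convergence of several families of dynamics in *stable games*. Fox and Shamma [4] explained these results through passivity, and Arcak and Martins [5] extended the method to weighted stable games with several populations. Just outside the stable games, the familiar Nash-seeking dynamics fail. For instance, they cycle in *bad* rock–paper–scissors, where a loss outweighs a win [2, Ch. 9].

Park, Shamma, and Martins [1] identified a trade-off. A *strictly output δ-passive* EDM tolerates a small violation of the stable-game condition, although its rest points need not be Nash equilibria. Using the Hypnodisk game of [6], they proved that, with at least three strategies, no such EDM is *payoff monotonic*. This excludes a sufficient condition for robustness. It leaves open whether a δ-passive, payoff monotonic EDM can have the robustness itself.

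Two other routes beyond stable games are known. One adds internal states, as in the anticipatory learning of Arslan and Shamma [7]. Abdelraouf, Gupta, and Shamma [8, Thm. 2] showed that replicator dynamics augmented by a stable, strictly proper payoff filter cannot stabilize an interior equilibrium whose replicator Jacobian has a positive real eigenvalue. The other route tailors the dynamics to the game. Du [10], proving a statement of Hofbauer and a converse to [9], showed that every index $+1$ equilibrium of a generic symmetric two-player game is stable under some myopic adjustment dynamic. That dynamic is built from the payoff matrix and the equilibrium.

We use neither internal states nor knowledge of the game. **Our goals are (i)** to construct one δ-passive, payoff monotonic EDM that stabilizes equilibria far outside the stable games, and **(ii)** to explain why the familiar δ-passive models cannot do so.

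### A. Summary of the Main Contributions

1. We construct a smooth EDM with both properties that locally stabilizes, in every $C^2$ game, each Nash equilibrium whose replicator Jacobian has no eigenvalue in $[0,\infty)$. Among regular interior equilibria, these are exactly the ones not excluded by the obstruction in [8].
2. We deduce local convergence in all rock–paper–scissors games, and global convergence near every $C^2$ stable game that has a regular equilibrium.
3. We show that this is impossible with an o-minimally definable storage function, and we give two limits on weakening the eigenvalue condition.

The construction borrows two ideas. One is the corrugation of Nash [11], which changes a function little and its gradient greatly. The other is the search through a library of controllers in universal adaptive stabilization [12].

### B. Paper Organization

Section II gives background. Section III states the stabilization theorem and its consequences, and Section IV states the limitations. Section V concludes. The proofs are in the Appendix.

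### C. Notation

- $\mathbb X$, $\mathbb{TX}$ – the simplex in $\mathbb R^n$, $n\ge2$, and its tangent space.
- $\mathbb T_I$ – the vectors in $\mathbb{TX}$ supported on a nonempty set $I\subseteq\{1,\dots,n\}$.
- $\Phi$, $\Phi_I$ – the orthogonal projections onto $\mathbb{TX}$ and $\mathbb T_I$.
- $a\cdot b$, $|a|$, $\|A\|$ – the Euclidean inner product, norm, and operator norm.
- $f\asymp g$ – each of $f,g$ is at most a constant multiple of the other.

Gradients with respect to $x$ are taken in $\mathbb{TX}$.

## II. Background on Passive Evolutionary Dynamics

### A. Evolutionary Dynamic Models

An EDM is a well-posed equation $\dot x=\mathcal V(p,x)$ on $\mathbb X$, where $\mathcal V:\mathbb R^n\times\mathbb X\to\mathbb{TX}$ is continuous. A game is a map $\mathcal F:\mathbb X\to\mathbb R^n$, and it closes the loop through $p=\mathcal F(x)$. We write $J_{\mathcal F}(x)=\Phi D\mathcal F(x)|_{\mathbb{TX}}$. A $C^1$ game is *stable* if $\xi\cdot J_{\mathcal F}(x)\xi\le0$ for all $x\in\mathbb X$ and $\xi\in\mathbb{TX}$.

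Following [1], an EDM is *payoff monotonic* if
$$\mathcal V(p,x)=0\iff x\in\arg\max_{y\in\mathbb X}p\cdot y,\tag{NS}$$
$$p\cdot\mathcal V(p,x)\ge0.\tag{PC}$$
It is *δ-passive* if it has a $C^1$ *storage function* $\mathcal S:\mathbb R^n\times\mathbb X\to[0,\infty)$ with
$$\nabla_p\mathcal S=\mathcal V,\qquad \nabla_x\mathcal S\cdot\mathcal V\le0.\tag{P}$$
This is the differential characterization in [1, Sec. III]. The storage function is *strict* if equality holds only where $\mathcal V=0$. Strict output δ-passivity is the stronger requirement $\nabla_x\mathcal S\cdot\mathcal V\le-\eta|\mathcal V|^2$ with a constant $\eta>0$.

### B. Equilibria and Stability

Let $x^*$ be a Nash equilibrium with support $I$. Define two operators on $\mathbb T_I$:
$$A=\Phi_I D\mathcal F(x^*)|_{\mathbb T_I},\qquad Q=\big(\operatorname{diag}(x^*)-x^*x^{*T}\big)|_{\mathbb T_I}.$$
The operator $Q$ is positive definite. The equilibrium is *quasi-strict* if $\mathcal F_j(x^*)<x^*\cdot\mathcal F(x^*)$ for all $j\notin I$. It is *regular* if, in addition, $A$ is invertible.

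The *replicator Jacobian* is the differential at $x^*$, on $\mathbb{TX}$, of the vector field with entries $x_i(\mathcal F_i(x)-x\cdot\mathcal F(x))$. We consider the following condition.

**(E)** *The replicator Jacobian at $x^*$ has no eigenvalue in $[0,\infty)$.*

Non-real eigenvalues with arbitrarily large real part are allowed. The Jacobian restricts to $QA$ on $\mathbb T_I$, and its remaining eigenvalues are $\mathcal F_j(x^*)-x^*\cdot\mathcal F(x^*)$ for $j\notin I$. Hence (E) holds exactly when $x^*$ is quasi-strict and $QA$ has no eigenvalue in $[0,\infty)$. In that case $\det(-A)>0$.

**Definition II.1.** A Nash equilibrium $x^*$ of a $C^2$ game $\mathcal F$ is *robustly stable* under an EDM if it has a neighborhood $U$ in $\mathbb X$ with the following property: every game in some $C^2$-neighborhood of $\mathcal F$ has an asymptotically stable Nash equilibrium that attracts all of $U$.

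Under (NS), this implies that $x^*$ is itself asymptotically stable.

## III. Stability Beyond Stable Games

### A. One Model for All Games Satisfying (E)

**Theorem III.1.** For each $n\ge2$ there is an EDM with the following properties.

1. It is payoff monotonic and δ-passive. Its storage function is strict, and both $\mathcal V$ and $\mathcal S$ are $C^\infty$.
2. In every $C^2$ game, every Nash equilibrium satisfying (E) is robustly stable.

The model depends only on $n$, and the equilibrium may lie on the boundary of $\mathbb X$. The proof is given in Appendices A and B.

A *rock–paper–scissors game* is a game $\mathcal F(x)=Mx$ with
$$M=\begin{pmatrix}0&-l_2&w_3\\ w_1&0&-l_3\\ -l_1&w_2&0\end{pmatrix},\qquad w_i,l_i>0.$$
It has a unique Nash equilibrium, which is interior [13].

**Corollary III.2.** The following hold under the EDM of Theorem III.1.

1. The equilibrium of every rock–paper–scissors game is robustly stable.
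2. If $\mathcal F$ is a $C^2$ stable game with a regular Nash equilibrium, then every game sufficiently $C^2$-close to $\mathcal F$ has a globally asymptotically stable Nash equilibrium.

The proof is given in Appendix C.

### B. The Mechanism

The following calculation is only motivation. Near the center of a symmetric bad rock–paper–scissors game, take orthonormal coordinates along and across $\Phi p$. A velocity $\dot x=(1,s)$ then produces $\dot p=(a-bs,\ b+as)$, where $a>0$ and $b\ne0$. With $s=0$, payoff differences grow.

Add $Ch\sin((p_2-\kappa x_2)/h)$ to the storage function, with $C$ large and $h$ tiny. By (P), this creates a sideways velocity $s=C\cos((p_2-\kappa x_2)/h)$ and extra dissipation $\kappa s^2$, and it leaves $p\cdot\dot x$ unchanged. The phase locks where $\dot p_2=\kappa\dot x_2$, that is, at $s=b/(\kappa-a)$. There,
$$\dot p_1=a-\frac{b^2}{\kappa-a}<0\qquad\text{if}\quad a<\kappa<a+\frac{b^2}{a}.$$

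Since the game is unknown, we place different corrugations in thin parallel layers. A layer suited to the game can be crossed in only one direction, and this is enough to force descent. The extra dissipation vanishes on the crests, which is why there is no conflict with the impossibility result of [1].

## IV. Limitations of Payoff Monotonic Models

### A. Tame Storage Functions

Call a function *tame* if it is definable in an o-minimal structure on the real field [15]. This includes every function given by a finite formula in arithmetic operations, real powers, $\exp$, $\ln$, and $\max$. The storage functions of the BNN and Smith dynamics are examples.

**Theorem IV.1.** Suppose that a payoff monotonic δ-passive EDM has a tame storage function. Then there is an open set $\mathbb X_0\subseteq\operatorname{int}(\mathbb X)$ of full measure with the following property. If $x^*\in\mathbb X_0$ is a Nash equilibrium of a $C^1$ game and
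$$\xi\cdot J_{\mathcal F}(x^*)\xi>0\quad\text{for all }\xi\in\mathbb{TX}\setminus\{0\},$$
then $x^*$ is repelling: it has a neighborhood $U$ that every trajectory starting in $U\setminus\{x^*\}$ leaves.

For example, let $M_0$ be the rock–paper–scissors matrix with $w_i=l_i=1$. Take $x^*\in\mathbb X_0$ near the barycenter, and let $\mathcal F(x)=M_0(x-x^*)+\epsilon(x-x^*)$ with small $\epsilon>0$. Up to a term common to all payoffs, this is a rock–paper–scissors game close to $M_0$, and its equilibrium is repelling. So for $n=3$, both parts of Corollary III.2 fail for every EDM covered by Theorem IV.1.

### B. The Eigenvalue Condition

Adding a congestion cost to a stable game keeps it stable. Part 1 below shows that, for interior equilibria of affine games, (E) is the weakest sufficient condition preserved by a natural cost of this kind. Part 2 shows that a single model cannot robustly stabilize all equilibria of index $+1$.

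**Proposition IV.2.** Let $x^*\in\operatorname{int}(\mathbb X)$.

1. Suppose that $x^*$ is a Nash equilibrium of an affine game $\mathcal F$, and put $\mathcal F_t(x)=\mathcal F(x)-t\operatorname{diag}(x^*)^{-1}(x-x^*)$. Some EDM satisfying (NS) makes $x^*$ asymptotically stable in $\mathcal F_t$ for all $t\ge0$ if and only if (E) holds for $\mathcal F$.
2. For $n\ge4$, there is a loop of nonsymmetric operators $A_\theta$ on $\mathbb{TX}$, with $\det(-A_\theta)>0$, such that no locally Lipschitz payoff monotonic EDM makes $x^*$ robustly stable in all the games $A_\theta(x-x^*)$.

The proofs of Theorem IV.1 and Proposition IV.2 are given in Appendix D.

## V. Conclusions

Payoff monotonicity excludes strict output δ-passivity, but a δ-passive, payoff monotonic model can still converge robustly to exact Nash equilibria outside the stable games. Its storage function cannot be tame. Our construction is an existence result: it uses arbitrarily fine scales, and we claim no convergence rate. Apart from Corollary III.2(2), the stabilization results are local. We do not know whether one such model converges globally in all rock–paper–scissors games.

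## Appendix

### A. Construction of the Model

We work on $Z=\mathbb{TX}\times\mathbb X$, with points $z=(p,x)$, and extend to $p\in\mathbb R^n$ by composing with $\Phi$. Put $\hat p_i=p_i-p\cdot x$ and
$$\mathbb S=\{z\in Z:\max_i\hat p_i=0\},\qquad Z^\circ=Z\setminus\mathbb S.$$
Thus $\mathbb S$ is the rest set prescribed by (NS). Neighborhoods and balls are relative to $Z$.

#### 1) A base model

For $z\in Z^\circ$, let $S_0(z)>0$ solve
$$\sum_i\exp(\hat p_i/S_0)=n+1,$$
and put $S_0=0$ on $\mathbb S$. The solution exists and is unique, because $t\mapsto\sum_i\exp(t\hat p_i)$ is convex, equals $n$ at $0$, and tends to infinity. The equation gives $S_0\asymp\max_i\hat p_i$.

Let $t_i=\hat p_i/S_0$ and $D_0=\sum_it_i\exp(t_i)$. Since $t\exp(t)\ge\exp(t)-1$, we have $1\le D_0\le(n+1)\ln(n+1)$. Thus $S_0$ is smooth on $Z^\circ$ and continuous on $Z$. With $\varrho_i=\exp(t_i)/D_0$ and $\mu=\sum_i\varrho_i\asymp1$, differentiation gives
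$$V_0:=\nabla_pS_0=\varrho-\mu x,\qquad G_0:=\nabla_xS_0=-\mu p,\qquad p\cdot V_0=S_0.\tag{1}$$
The field $V_0$ is bounded and has the excess payoff form of [14].

#### 2) The regions to be modified

For nonempty $I$, put
$$r_I(z)=\Big(\sum_{i<j;\ i,j\in I}x_ix_j(p_i-p_j)^2\Big)^{1/2},\qquad y_I(z)=\sum_{i\notin I}x_i.$$
For each integer $k\ge1$, let $K_k^I\subset Z^\circ$ be the compact set defined by
$$|p|\le k,\qquad S_0\le\tfrac1k,\qquad \min_{i\in I}x_i\ge\tfrac1k,\qquad 2^{-k-1}\le r_I\le2^{-k},\qquad y_I\le r_I^2.$$
We ignore empty sets. Call $(I,k)$ and $(I',k')$ *adjacent* if $I=I'$ and $|k-k'|\le1$.

Nonadjacent sets are disjoint. This is clear when $I=I'$. Otherwise, consider a common point, with $r_I\le r_{I'}$, say. An index $j\in I'\setminus I$ would give $r_{I'}\le x_j\le r_I^2<r_I$. Hence $I'\subsetneq I$, and so $r_{I'}\le r_I$. An index $j\in I\setminus I'$ now gives the same contradiction with the roles exchanged.

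Because $S_0\le1/k$ on $K_k^I$, the family is locally finite in $Z^\circ$. We can therefore choose open neighborhoods $N_k^I\supset K_k^I$ such that nonadjacent ones are disjoint. We take $N_k^I$ within distance $1/k$ of $K_k^I$, with compact closure in $\{r_I>0,\ S_0<2/k\}$. Set
$$a_k^I=\tfrac12\inf_{N_k^I}S_0>0,\qquad M_k=\sup|V_0|+2k+3.$$
A vector $(\dot p,\dot x)\in\mathbb{TX}\times\mathbb{TX}$ is *$(I,k)$-admissible* at $z\in N_k^I$ if
$$p\cdot\dot x\ge a_k^I,\qquad|\dot x|\le M_k,\qquad|\dot p|\le kM_k.$$

#### 3) A finite library of corrugations

Fix $(I,k)$ and $c=(p_c,x_c)\in K_k^I$. Write $r=r_I$ and $v=V_0(c)$. Let $\mathcal J_c$ be the set of operators $J$ on $\mathbb{TX}$ with $\|J\|\le k$ for which some $w\in\mathbb T_I$ satisfies
$$p_c\cdot w=0,\quad |w|\le k,\quad w\cdot J(v+w)\ge0,\quad Dr(c)\big(J(v+w),v+w\big)\le-\tfrac1k.\tag{2}$$
This set is compact, and we suppress its dependence on $(I,k)$. Define a linear form on $\mathbb{TX}\times\mathbb{TX}$ by
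$$\sigma(\dot p,\dot x)=Dr(c)(\dot p,\dot x)+\frac{p_c\cdot\dot x}{2kS_0(c)}.$$

**Lemma A.1.** For each $J\in\mathcal J_c$ there is a *mode* $(e,b,\beta)\in\mathbb T_I\times\mathbb{TX}\times\mathbb R$, with $p_c\cdot e=0$ and $|e|\le2k$, that has the following properties. Write $v_s=v+se$ and $\psi(\dot p,\dot x)=e\cdot\dot p-b\cdot\dot x$.

- **(M1)** $(G_0(c)-sb)\cdot v_s<0$ for $|s|\le1$.
- **(M2)** $(\sigma-\beta\psi)(Jv_s,v_s)<0$ for $|s|\le1$.
- **(M3)** Either $\beta=0$, or $\psi(Jv_s,v_s)$ has strictly opposite signs at $s=1$ and $s=-1$.

*Proof.* Take $w$ from (2). Then $\sigma(J(v+w),v+w)\le-1/(2k)$. If $w=0$, the zero mode works.

Otherwise put $e=2w$. The vectors $v,e$ are independent, since $p_c\cdot v>0=p_c\cdot e$. For $0<\theta<\mu(c)S_0(c)$, choose $b$ with
$$b\cdot v=-\theta,\qquad b\cdot e=\kappa:=4w\cdot J(v+w)+2\theta>0.$$
By (1), the expression in (M1) equals $-\mu(c)S_0(c)+\theta s-\kappa s^2$, which is negative for $|s|\le1$.

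The affine function $s\mapsto\psi(Jv_s,v_s)=e\cdot Jv_s+\theta-\kappa s$ vanishes at $s=1/2$. Choose $\theta$ so that its slope $e\cdot Je-\kappa$ is nonzero. This gives (M3). Finally, choose $\beta$ so that the affine function in (M2) is constant. Its value at $s=1/2$ is negative. ∎

By openness and compactness, there are finitely many such modes $(e_j,b_j,\beta_j)$, $1\le j\le m$, and a number $\gamma_c>0$ with the following property.

**(L)** For each $J_0\in\mathcal J_c$, some mode $j$ satisfies (M2) and (M3) at $J_0$. The inequalities and signs persist when $J_0$ and $v_s$ are replaced by any operator and vector within distance $\gamma_c$ of them.

We always include the zero mode, so that $m\ge1$.

Next choose $0<\epsilon_c<\gamma_c$ and a closed ball $B_c\subset N_k^I$, centered at $c$ and of radius at most $1/k$, on which $|\nabla S_0-\nabla S_0(c)|\le\epsilon_c/2$. Take them so small that the conditions $z\in B_c$, $j\le m$, $|s|\le1$, and
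$$\big|(V,G)-(v+se_j,\ G_0(c)-sb_j)\big|\le\epsilon_c\tag{3}$$
together imply
$$G\cdot V<0,\qquad p\cdot V>\tfrac12S_0(z),\qquad V_i>0\ \text{ if }x_i=0,\tag{4}$$
$$|V-V_0(z)|<2k+1,\qquad\sum_{i\notin I}\big(V-V_0(z)\big)_i<\tfrac1{32}\mu(z)r(z)^2.\tag{5}$$
This is possible because these strict inequalities hold at $z=c$ with zero error in (3). For the last condition in (4), note that a zero coordinate $i$ of $x_c$ lies outside $I$, so $(v+se_j)_i=\varrho_i(c)>0$.

Write $a=a_k^I$. Admissible vectors are bounded and $kS_0(c)\le1$. We may thus shrink $B_c$ so that every $(I,k)$-admissible $\xi=(\dot p,\dot x)$ at any $z\in B_c$ satisfies
$$p_c\cdot\dot x\ge a/2,\qquad Dr(z)\xi\le\sigma(\xi)-a/8.\tag{6}$$

#### 4) Boxes with transverse walls

Choose a basis $\lambda_1,\dots,\lambda_{2n-2}$ of linear forms on $\mathbb{TX}\times\mathbb{TX}$, all so close to $(\dot p,\dot x)\mapsto p_c\cdot\dot x$ that
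$$\lambda_i(\xi)\ge a/4\quad\text{for every $(I,k)$-admissible $\xi$ at every point of }B_c.\tag{7}$$
Put $|\xi|_c=\max_i|\lambda_i(\xi)|$. Choose $d_c>0$ so that $\{|z-c|_c\le2d_c\}$ lies in the ball concentric with $B_c$ and of half its radius. The *box* at $c$ is $P_c=\{|z-c|_c<d_c\}$.

Cover each $K_k^I$ by finitely many of its boxes, which we label $(I,k)$. Enumerate all chosen boxes as $P_1,P_2,\dots$, and index their data by $\nu$.

For each $(I,k)$, let $\mathcal B$ be the finite set of indices of boxes whose labels are adjacent to $(I,k)$. Let $\underline a$ be the least $a_{k'}^I$ among these labels, and put
$$n_*=4n|\mathcal B|,\qquad C_*=(k+1)M_k\sup_{N_k^I}|\nabla r_I|.$$
Choose $\tau=\tau_k^I>0$ with $C_*\tau\le2^{-k-1}$, and such that $(k+1)M_k\tau$ is less than each of the following:

- the distance from $K_k^I$ to the complement of the union of its boxes;
- half the radius of $B_\nu$, for every $\nu\in\mathcal B$;
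- $\gamma_\nu$, for every $\nu\in\mathcal B$.

Then choose $0<\delta_\nu<d_\nu$ and $\ell_\nu>0$ so that, for every $(I,k)$,
$$\Big(C_*+\frac{\underline a}8\Big)\frac{8n_*}{\underline a}\max_{\nu\in\mathcal B}\delta_\nu+2(n_*+1)\max_{\nu\in\mathcal B}\ell_\nu<\frac{\underline a\,\tau}8.\tag{8}$$
This can be done because each $\nu$ occurs in at most three of these constraints.

Define the *wall* and the *core* of a box by
$$\Gamma_\nu=\{d_\nu-\delta_\nu\le|z-c_\nu|_\nu\le d_\nu+\delta_\nu\},\qquad O_\nu=(P_\nu\setminus\Gamma_\nu)\setminus\bigcup_{\nu'<\nu}(P_{\nu'}\cup\Gamma_{\nu'}).$$
The cores are disjoint open sets. They cover every point that lies in some box and in no wall. Choose smooth $\zeta_\nu:Z\to[0,1]$, equal to $1$ on $O_\nu$ and supported in $P_\nu\setminus\bigcup_{\nu'<\nu}\overline{P_{\nu'}}$. These supports are disjoint.

#### 5) The corrugated storage function

Fix a box and omit its index. Choose smooth $\ell$-periodic functions $\chi_1,\dots,\chi_m:\mathbb R\to[0,1]$ with disjoint supports. Require each to equal $1$ on a closed interval of length $\ell/(2m)$ and on its translates by $\ell\mathbb Z$. We call these intervals its *plateaus*. Put
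$$W(z)=h\,\zeta(z)\sum_{j=1}^m\chi_j\big(\sigma(z-c)\big)\sin\frac{\psi_j(z-c)}h.$$
At each point at most one $j$ contributes, and
$$\nabla W=s\,(e_j,-b_j)+O(h),\qquad s=\zeta\chi_j\cos(\psi_j/h).\tag{9}$$
Choose $h>0$ so small that the error in (9) is at most $\epsilon_c/2$, that $h\le\frac12\min_{B_c}S_0$, and that
$$2\pi h\max_j|\beta_j|<\ell/(2m).\tag{10}$$

Define $S_1=S_0+\sum_\nu W_\nu$ on $Z$, and $V_1=\nabla_pS_1$ on $Z^\circ$. The sum is locally finite in $Z^\circ$, so $S_1$ is smooth there. Also $S_0/2\le S_1\le3S_0/2$.

On the support of $W_\nu$, the pair $(V,G)=\nabla S_1$ satisfies (3), and hence (4) and (5). Elsewhere it equals $\nabla S_0$. Therefore (4) holds throughout $Z^\circ$. Since nonadjacent neighborhoods are disjoint, we also obtain
$$(JV_1,V_1)\ \text{ is $(I,k)$-admissible on $N_k^I$ whenever }\|J\|\le k.\tag{11}$$

**Lemma A.2 (Descent).** Let $\mathcal F$ be a $C^2$ game such that $\sup\|J_{\mathcal F}\|$ and the Lipschitz constant of $J_{\mathcal F}$ are at most $k-1$. Let $z(t)=(\Phi\mathcal F(x(t)),x(t))$, where $\dot x=V_1(z)$ and $z(0)\in K_k^I$. Then $z(t)\in N_k^I$ on $[0,\tau]$.

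Suppose also that $J_0:=J_{\mathcal F}(x(0))$ belongs to $\mathcal J_{c_\nu}$ for every box $P_\nu$ met during $[0,\tau]$. Then $r(t)=r_I(z(t))$ satisfies
$$r(\tau)<r(0),\qquad r(t)\le2r(0)\quad\text{for }0\le t\le\tau.$$

*Proof.* In $N_k^I$ we have $|\dot z|\le(k+1)M_k$. By the choice of $\tau$, the trajectory stays in the union of the boxes of $K_k^I$, and $r(t)\le r(0)+C_*\tau\le2r(0)$. It meets only boxes and walls with $\nu\in\mathcal B$. For these, $\|J_{\mathcal F}(x(t))-J_0\|\le\gamma_\nu$ throughout $[0,\tau]$. By (11), whenever $z\in B_\nu$, the vector $\dot z$ is admissible for the label of $P_\nu$.

*Time in the walls.* If the trajectory meets $\Gamma_\nu$, it lies in $B_\nu$ on all of $[0,\tau]$. The wall is covered by the $4n-4$ slabs $\{|\lambda_i(z-c_\nu)\pm d_\nu|\le\delta_\nu\}$. By (7), the times spent in one slab form an interval of length at most $8\delta_\nu/\underline a$. Thus all times spent in walls are covered by at most $n_*$ intervals, whose union has length
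$$T\le\frac{8n_*}{\underline a}\max_{\nu\in\mathcal B}\delta_\nu.$$
At most $n_*+1$ intervals remain. On each of them, the trajectory lies in a single core.

*Time in a core.* Consider such an interval, and use (L) to choose the mode $j$ for $J_0$. Write $\sigma(t)=\sigma(z(t)-c)$ and $\psi(t)=\psi_j(z(t)-c)$. While $\sigma(t)$ stays in a plateau of $\chi_j$, equation (9) gives
$$\big|\dot x-\big(v+\cos(\psi/h)e_j\big)\big|\le\gamma_c.$$
Hence $\sigma-\beta_j\psi$ decreases, by (M2).

If $\beta_j\ne0$, then (M3) shows that $\psi/h$ can cross the levels $2\pi\mathbb Z$ in only one direction, and the levels $\pi+2\pi\mathbb Z$ only in the other. So $\psi$ changes by at most $2\pi h$ during the stay. Whether or not $\beta_j=0$, (10) now shows that $\sigma$ increases by less than the length of the plateau.

Thus $\sigma$ cannot traverse a plateau of $\chi_j$ upward. By periodicity, its net increase over the time interval is at most $2\ell$. By (6), the net increase of $r$ is at most $2\ell-\underline a\,\Delta t/8$, where $\Delta t$ is the length of the interval.

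Summing over all intervals and using (8), we obtain
$$r(\tau)-r(0)\le C_*T-\frac{\underline a}8(\tau-T)+2(n_*+1)\max_{\nu\in\mathcal B}\ell_\nu<0.\qquad∎$$

#### 6) Smoothing at the rest set

For $l\ge1$, choose a smooth function $\varphi_l$ that vanishes on $[0,1/l]$ and has positive derivative on $(1/l,\infty)$. Then $\varphi_l\circ S_1$ vanishes near $\mathbb S$, so it is smooth on $Z$. Multiply $\varphi_l$ by a positive constant so that its $C^l$ norm on $[0,l]$, and the $C^l$ norm of $\varphi_l\circ S_1$ on $\{|p|\le l\}$, are at most $2^{-l}$. Put
$$\varphi=\sum_l\varphi_l,\qquad\mathcal S=\varphi\circ S_1,\qquad\mathcal V=\nabla_p\mathcal S.$$

The function $\mathcal S$ is $C^\infty$ and nonnegative, and it vanishes exactly on $\mathbb S$. Its gradient is zero on $\mathbb S$. On $Z^\circ$ its gradient is $\varphi'(S_1)\nabla S_1$, with $\varphi'(S_1)>0$.

By (4), conditions (NS), (PC), and (P) hold, and $\mathcal S$ is strict. Moreover, $\mathcal V$ is smooth and $\mathcal V_i\ge0$ when $x_i=0$, so the EDM is well posed on $\mathbb X$. This proves part 1 of Theorem III.1. In any $C^2$ game, $\mathcal V$ and $V_1$ have the same oriented orbits away from Nash equilibria.

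### B. Proof of Theorem III.1, Part 2

**Lemma B.1.** Let $A$ be an operator on a Euclidean space with $\det(-A)>0$. Let $u,v,g$ be vectors such that $u\cdot v>0$, $u\cdot g>0$, and $A^Tg$ is not a nonnegative multiple of $u$. Then either $g\cdot Av<0$, or some $w\perp u$ satisfies
$$g\cdot A(v+w)<0<w\cdot A(v+w).$$

*Proof.* Scale $u$ so that $u\cdot v=1$, and assume $g\cdot Av\ge0$. Then $A^Tg$ is not any multiple of $u$, since $A^Tg=\lambda u$ would give $\lambda=g\cdot Av\ge0$.

Put $A_\epsilon=A+\epsilon uu^T$, with $\epsilon>0$ so small that $\det(-A_\epsilon)>0$. We have $g\cdot A_\epsilon v>0$. The hyperplane $H=\{\xi:g\cdot A_\epsilon\xi=0\}$ therefore does not contain $v$, and it differs from $u^\perp$.

Let $\Pi\xi=\xi+(u\cdot\xi)(g-v)$. Then $\Pi v=g$ and $\det\Pi=u\cdot g>0$. Hence the bilinear form
$$E(\xi',\xi)=-\Pi\xi'\cdot A_\epsilon\xi$$
has positive determinant in every basis. In a basis consisting of $v$ followed by a basis of $H$, its first row is $(-g\cdot A_\epsilon v,0,\dots,0)$. So $E|_H$ has negative determinant. Its matrix then has a negative real eigenvalue, and $E(\xi,\xi)<0$ for some $\xi\in H$.

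Since $H\ne u^\perp$, we may perturb and rescale $\xi$ within $H$ so that $u\cdot\xi=1$. Put $w=\xi-v$. Then $w\perp u$ and $\Pi\xi=w+g$, so
$$w\cdot A\xi=-E(\xi,\xi)>0,\qquad g\cdot A\xi=-\epsilon\,u\cdot g<0.\qquad∎$$

Now let $x^*$ satisfy (E) in a $C^2$ game $\mathcal F$, and let $I$ be its support. Put
$$z^*=(\Phi\mathcal F(x^*),x^*),\qquad J^*=J_{\mathcal F}(x^*),\qquad q=\Phi_Ip,\qquad r=r_I,\qquad y=y_I.$$

**Step 1: Local estimates.** We have $\max_i\hat p_i=\sum_ix_i(\max_jp_j-p_i)$. By quasi-strictness, there is therefore an $\alpha>0$ such that, on $Z^\circ$ near $z^*$,
$$r\asymp|q|,\qquad S_0\asymp r+y,\qquad\varrho_i\le\exp(-\alpha/S_0)\quad(i\notin I).\tag{12}$$
Near $z^*$, the set $\mathbb S$ is given by $r=y=0$. Every point of $Z^\circ$ sufficiently near $z^*$ with $y\le r^2$ belongs to some $K_k^I$, and $k\to\infty$ as the point tends to $z^*$.

A small neighborhood of $z^*$ meets no $N_k^{I'}$ with $I'\ne I$. Otherwise, since each such set stays away from $\mathbb S$, the point $z^*$ would be a limit of points of $K_k^{I'}$ with $I'\neq I$ fixed and $k\to\infty$. At those points $y_{I'}\le4^{-k}$, and $|p_i-p_j|\le k2^{-k}$ for $i,j\in I'$. Hence $I\subseteq I'$ and the entries of $\mathcal F(x^*)$ are equal on $I'$. Quasi-strictness then forces $I'=I$.

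**Step 2: Unused strategies.** By Step 1, (1), and (5), trajectories of $V_1$ near $z^*$ satisfy
$$\dot y\le n\exp(-\alpha/S_0)-\mu y+\mu r^2/32.$$
If $y\ge r^2/16$, then $S_0=O(\sqrt y)$, so the first term is $o(y)$. Thus, on $Z^\circ$ near $z^*$,
$$y\ge r^2/16\quad\Longrightarrow\quad\dot y<0.\tag{13}$$

**Step 3: The libraries apply.** We claim that $J\in\mathcal J_c$ whenever $c\in K_k^I$ and $(c,J)$ is sufficiently close to $(z^*,J^*)$.

Suppose that $(c_l,J_l)\to(z^*,J^*)$ are counterexamples, with $c_l\in K_{k_l}^I$. Then $k_l\to\infty$. Passing to a subsequence, assume that $u_l=q_l/|q_l|\to u$ and $V_0(c_l)\to v$.

Since $y\le r^2$ at $c_l$, (12) shows that the entries of $V_0(c_l)$ outside $I$ are $o(r)$. Hence $v\in\mathbb T_I$. As $p-q$ has equal entries on $I$, we also have
$$q_l\cdot V_0(c_l)=S_0(c_l)+o(r).$$
By (12), it follows that $u\cdot v>0$. Differentiating $r$ gives
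$$\nabla_xr(c_l)\to0,\qquad\nabla_pr(c_l)\to g:=Qu/\sqrt{u\cdot Qu}.$$
Here $u\cdot g>0$. By (E), $\det(-A)>0$ and $A^TQ=(QA)^T$ has no nonnegative eigenvalue. Lemma B.1 therefore applies.

In its first case, put $w_l=0$. In its second, put $w_l=w-(u_l\cdot w)u_l$, which tends to $w$. In both cases $w_l$ satisfies (2) for large $l$, a contradiction.

**Step 4: Descent.** Let $\mathcal F'$ range over a small $C^2$-neighborhood of $\mathcal F$. Let $\Lambda(x)$ be the value of $\max(r,\sqrt y)$ at $(\Phi\mathcal F'(x),x)$. We claim that $x^*$ has a neighborhood $U_0$, independent of $\mathcal F'$, with the following property.

**(D)** For every trajectory starting in $U_0$ with $\Lambda(0)>0$, there is $t_1>0$ such that $\Lambda(t_1)<\Lambda(0)$ and $\Lambda\le2\Lambda(0)$ on $[0,t_1]$.

It suffices to prove this for $V_1$, using a compact orbit segment in $Z^\circ$. If $\sqrt y>r$ initially, (13) gives the claim for small $t_1$.

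Otherwise $z(0)\in K_k^I$, where $k$ is as large as we wish once the neighborhoods are small. The bounds on $J_{\mathcal F'}$ in Lemma A.2 then hold. During $[0,\tau]$, the trajectory and the centers of the boxes it meets stay within $3/k$ of $z(0)$. So Step 3 supplies the remaining hypothesis of the lemma, and (13) is valid on $[0,\tau]$.

We obtain $r(\tau)<\Lambda(0)$, and $r\le2\Lambda(0)$ on $[0,\tau]$. By (13), $y$ strictly decreases whenever $y\ge\Lambda(0)^2/4$. Hence $y(t)<\Lambda(0)^2$ for $0<t\le\tau$. This proves (D).

**Step 5: Robust stability.** We now use the flow of $\mathcal V$. Near $x^*$, the zeros of $\Lambda$ are the solutions of $y=0$ and $\Phi_I\mathcal F'(x)=0$, and they are Nash equilibria. Since $A$ is invertible, there is a closed ball $B\subset U_0$ about $x^*$, relative to $\mathbb X$, that contains exactly one such zero $x'$ for each $\mathcal F'$ near $\mathcal F$.

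After shrinking the neighborhood of $\mathcal F$, choose $\epsilon>0$ and a neighborhood $U\subset B$ of $x^*$ such that, for all $\mathcal F'$, we have $\Lambda>2\epsilon$ on the sphere bounding $B$ and $\Lambda<\epsilon$ on $U$.

Consider a trajectory starting in $B$ with $0<\Lambda(0)<\epsilon$. It cannot leave $B$ while $\Lambda\le2\Lambda(0)$. The set
$$\{t\ge0:\ \Lambda(t)\le\Lambda(0)\ \text{ and }\ \Lambda\le2\Lambda(0)\text{ on }[0,t]\}$$
is closed and contains $0$. By (D) it has no largest element, so it is unbounded. Therefore $\Lambda(t)\le2\Lambda(0)$ for all $t\ge0$, and $x'$ is Lyapunov stable.

The $\omega$-limit set of the trajectory is a compact invariant subset of $B$. By (D), the minimum of $\Lambda$ on it is zero, so it contains $x'$. Lyapunov stability then gives $x(t)\to x'$. In particular, $x'$ attracts $U$. ∎

### C. Proof of Corollary III.2

*Part 1.* The matrix $R=\operatorname{diag}(x^*)M$ has $x^*$ as an eigenvector. For $\xi\in\mathbb{TX}$, the vectors $QA\xi$ and $R\xi$ differ by a multiple of $x^*$. So the other two eigenvalues of $R$ are those of $QA$. Now
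$$\operatorname{tr}R^2=2\sum_{i<j}x_i^*x_j^*M_{ij}M_{ji}<0.$$
These two eigenvalues are therefore non-real, and (E) holds.

*Part 2.* Let $x^*$ be the regular equilibrium. If $QA\xi=\lambda\xi$ with $\lambda$ real and $\xi\ne0$, then $\lambda\,\xi\cdot Q^{-1}\xi=\xi\cdot A\xi\le0$. Regularity excludes $\lambda=0$, so (E) holds. The Nash equilibria of a stable game form a convex set [3], and $x^*$ is isolated, so it is the only one.

The function $L(x)=\mathcal S(\mathcal F(x),x)$ vanishes only at $x^*$. Elsewhere, along the closed loop for $\mathcal F$,
$$\dot L=\mathcal V\cdot J_{\mathcal F}\mathcal V+\nabla_x\mathcal S\cdot\mathcal V<0.$$
Take $U$ from Definition II.1, and take $\epsilon>0$ with $\{L\le\epsilon\}\subset U$. On the compact set $\{L\ge\epsilon\}$, the derivative of the same function $L$ remains uniformly negative in all games sufficiently close to $\mathcal F$. Every trajectory of such a game therefore enters $U$. ∎

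### D. Proofs of Theorem IV.1 and Proposition IV.2

#### 1) Proof of Theorem IV.1

We use Loi's theorem on Thom stratifications [16]. For a continuous real function $f$ definable in an o-minimal structure, the domain has a finite partition into connected definable $C^1$ manifolds, called strata, with two properties.

- On each stratum, $f$ is $C^1$ and has constant rank.
- Suppose that points $z_l$ of one stratum converge to a point $z$ of another. Then every limit of the tangent spaces at $z_l$ to the level sets of $f$ within their stratum contains the corresponding tangent space at $z$.

Since $\nabla_p\mathcal S\in\mathbb{TX}$, the function $\mathcal S$ depends on $p$ only through $\Phi p$. Restrict it to $\mathbb{TX}\times\operatorname{int}(\mathbb X)$. On this set, (NS) says that $\mathcal V=0$ exactly when $p=0$. Integrating (PC) along rays gives $\mathcal S(p,x)\ge\mathcal S(0,x)$. Equality makes $p$ a minimizer, so it forces $p=0$.

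We next show that $\mathcal S(0,\cdot)$ is constant. Suppose that $d=\nabla_x\mathcal S(0,x)\ne0$. Choose a closed ball about $p=0$ on which $d\cdot\nabla_x\mathcal S(p,x)>0$. For small $t>0$, the function $\mathcal S(p,x)-t\,d\cdot p$ attains its minimum over this ball at an interior point. There $\mathcal V=td$, which contradicts (P). After subtracting a constant, we may thus assume that the zero set of $\mathcal S$ is $\{0\}\times\operatorname{int}(\mathbb X)$.

Apply Loi's theorem to $\mathcal S$. A stratum that meets the zero set has rank zero, because $\nabla\mathcal S=0$ there, and so it lies in the zero set. Let $\{0\}\times\mathbb X_0$ be the union of these strata of dimension $n-1$. Then $\mathbb X_0$ is open and has full measure.

For $x^*\in\mathbb X_0$, every limit at $(0,x^*)$ of the hyperplanes $\ker D\mathcal S$ along an open stratum contains $\{0\}\times\mathbb{TX}$. There are finitely many open strata, their union is dense, and $\nabla\mathcal S$ is continuous. Hence
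$$\frac{|\nabla_x\mathcal S(p,x)|}{|\mathcal V(p,x)|}\to0\qquad\text{as }(p,x)\to(0,x^*),\ p\ne0.$$

For the game in the statement, $\Phi\mathcal F$ has an isolated zero at $x^*$. On a small compact neighborhood $U$ of $x^*$, the function $L(x)=\mathcal S(\mathcal F(x),x)$ is therefore positive except at $x^*$. For some $\alpha>0$, it satisfies
$$\dot L=\mathcal V\cdot J_{\mathcal F}\mathcal V+\nabla_x\mathcal S\cdot\mathcal V\ge\alpha|\mathcal V|^2\quad\text{on }U.$$
If $x(0)\in U\setminus\{x^*\}$, the right side has a positive lower bound on $U\cap\{L\ge L(x(0))\}$. Since $L$ is bounded on $U$, the trajectory leaves $U$. ∎

#### 2) Proof of Proposition IV.2

*Part 1.* The replicator Jacobian of $\mathcal F_t$ is $QA-t\,\mathrm{id}$. If (E) holds for $\mathcal F$, it holds for every $\mathcal F_t$ with $t\ge0$, and Theorem III.1 applies. Otherwise $J_{\mathcal F_t}$ is singular for some $t\ge0$. That affine game has a segment of Nash equilibria through $x^*$, all of which are rest points by (NS).

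*Part 2.* Split $\mathbb{TX}$ into a plane and its orthogonal complement. Start with the loop that acts by rotation through $\theta\in\mathbb R/2\pi\mathbb Z$ on the plane and by $-\mathrm{id}$ on the complement. Add a small, fixed, nonzero skew-symmetric operator coupling the two summands. This gives a homotopic loop of nonsymmetric operators $A_\theta$ with $\det(-A_\theta)>0$.

Suppose that $x^*$ is robustly stable for every $\theta$, and denote the flows by $\phi_t^\theta$. By compactness, some closed ball $B\subset\operatorname{int}(\mathbb X)$ about $x^*$ is attracted to $x^*$ for all $\theta$. For each $\theta$ there is $T_0>0$ with $\phi_t^\theta(B)\subset\operatorname{int}B$ for $t\in[T_0,2T_0]$. This persists for nearby $\theta$, and by iteration it extends to all $t\ge T_0$. Hence one time $T$ gives $\phi_T^\theta(B)\subset\operatorname{int}B$ for all $\theta$.

We apply the standard homotopy for asymptotically stable vector fields (see [17]), with $\theta$ as a parameter. The following maps from $S^1\times\partial B$ to $\mathbb{TX}\setminus\{0\}$ are homotopic:
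$$A_\theta(x-x^*),\qquad\mathcal V\big(A_\theta(x-x^*),x\big),\qquad\phi_T^\theta(x)-x,\qquad x^*-x.$$
The first homotopy is linear and avoids zero by (NS) and (PC). The second uses $(\phi_t^\theta(x)-x)/t$, which avoids zero because no point of $\partial B$ is periodic. The third is linear and avoids zero because $\operatorname{int}B$ is convex.

The last map does not depend on $\theta$. The sphere bundle over $S^2$ with clutching loop $A_\theta$ is therefore fiber homotopy trivial. But this loop makes one full turn in a plane, so the bundle has nonzero second Stiefel–Whitney class. That class is a fiber homotopy invariant [18], a contradiction. ∎
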